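\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pie}{\pi_h^{\mathrm{EM}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cost}{Cost}

\title[The minimal cost of SGLD]{The Minimal Computational Cost of Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the least cost at which Stochastic Gradient Langevin Dynamics (SGLD) estimates Lipschitz expectations with mean square error $\eps^2$, given $m$ data points and mini-batches of size $s$. In fixed dimension the answer is $(s+\eps^{-2}+\eps^{-3}m^{-1/2})\log(\eps^{-1})$ up to constants. Both the upper and the lower bound hold for every Lipschitz dissipative finite-sum drift whose subsampling noise is of unit order and has bounded kurtosis. This improves the bounds of Majka, Nagapetyan, Szpruch, Wu and Zhuang by polynomial factors. It also shows that SGLD overtakes the Euler--Maruyama scheme at $m\asymp\eps^{-2}$, and not at $m\asymp\eps^{-1}$. The upper bound needs no gradient structure, no second derivatives and only the variance of the noise, and its dependence on the dimension and on that variance is optimal. Finally, variable stepsizes, variable batch sizes and time averaging remove the logarithm but cannot improve the worst-case cost any further.
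\end{abstract}

\maketitle

\section{Introduction}

One step of a Langevin sampler for a Bayesian posterior requires a pass through all $m$ observations. Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} reads only a random batch of $s$ of them. Its steps are cheaper, but they carry extra noise and must be shorter. To decide which effect wins, one needs the least cost of each method, and hence lower bounds as well as upper bounds.

The bias of SGLD has been studied through weak expansions \cite{VZT,BDM}, Wasserstein distances \cite{DK,PWa,PW,XR} and relative entropy \cite{LW,KL}. For a fixed dataset, weighted averages with decreasing stepsizes were analysed in \cite{TTV}, where the best asymptotic rate corresponds to a cost of order $\eps^{-3}$. Limitations of subsampling for large datasets are discussed in \cite{truecost,BDM,PSZ}. Worst-case oracle lower bounds for sampling with noisy gradients appear in \cite{CBL,OW}. Lower costs are available if the algorithm is changed, for instance by control variates \cite{BFFN} or multilevel corrections \cite{GMSVZ,MSS}. The subject of this paper is the unmodified chain.

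We use the framework of Majka, Nagapetyan, Szpruch, Wu and Zhuang \cite{MNSWZ}. The target $\pi$ is the invariant measure of
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=a(X_t)\dd t+m^{-1/2}\dd W_t,\qquad a=\frac1m\sum_{i=1}^m b_i,
\end{equation}
where $W$ is a Brownian motion in $\R^d$ and $b_i:\R^d\to\R^d$ is the contribution of the $i$th observation. For example, the posterior $\pi(x)\propto\pi_0(x)\prod_i\pi(y_i|x)$ corresponds to $2b_i=m^{-1}\nabla\log\pi_0+\nabla\log\pi(y_i|\cdot)$. The choice $s=m$ gives the Euler--Maruyama (EM) scheme.

\subsection*{Comparison to \cite{MNSWZ}}
Theorem 2.6 of \cite{MNSWZ} assumes that $a$ has bounded second derivatives. It shows that an average over independent SGLD paths estimates $\pi(f)$, for Lipschitz $f$, with mean square error $\eps^2$ at a cost of order
\begin{equation}\label{eq:old}
\max(\eps^{-2}m^{-1},1)\,\log(\eps^{-1})\,\max\Big(\eps^{-1},\eps^{-2}\frac{m-s}{ms}\Big)\,s .
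\end{equation}
The authors infer that the cost depends heavily on $s$, and that small batches beat EM exactly when $m\gtrsim\eps^{-1}$. However, \eqref{eq:old} is the cost of one particular choice of parameters. We prove that the best choice costs
\begin{equation}\label{eq:new}
\big(s+\eps^{-2}+\eps^{-3}m^{-1/2}\big)\log(\eps^{-1}).
\end{equation}
For $m<\eps^{-2}$ this saves a factor $(\eps\sqrt m)^{-1}$ for small batches and a factor $\sqrt m$ for EM. In that whole range the batch size has no effect on the order of the cost, in agreement with the earlier conclusion of Nagapetyan et al.\ \cite{truecost}. We also remove the smoothness assumption, and we track the dimension and the size of the noise.

\subsection*{Comparison to \cite{PW}}
The closest bias estimate is that of Paulin and Whalley \cite[Theorem 1]{PW}, which builds on the full-gradient bound of Pedrotti and Whalley \cite{PeW}. For gradient drifts it gives a $2$-Wasserstein bias of first order in the stepsize, with a constant involving the fourth moment of the noise. Together with a variance estimate, it would give the upper bound in \eqref{eq:new} for gradient drifts with bounded fourth moments. They also show that no uniform first-order bound in that distance can depend on the variance alone. Our results go further in three ways.
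\begin{enumerate}
\item In the $1$-Wasserstein distance, which is the one relevant to Lipschitz observables, the variance alone does suffice, and the drift need not be a gradient (Theorem \ref{thm:upper}).
\item We prove a converse for every drift in the class, including nonlinear and nonreversible ones (Theorem \ref{thm:lower}). Thus \eqref{eq:new} is the cost of each individual problem, not only of a worst case.
\item We find the optimal worst-case cost over all deterministic schedules of stepsizes and batch sizes and all weighted averages of the iterates (Theorem \ref{thm:schedules}).
\end{enumerate}

\subsection*{Paper structure}
Section \ref{sec:main} contains the assumptions, the cost theorems and the resulting comparison of EM and SGLD. Section \ref{sec:gauss} describes a Gaussian model on which the upper bounds are attained. In Section \ref{sec:proofs} we estimate the bias and the variance from both sides and deduce the cost theorems. Auxiliary lemmas are proved in Appendices \ref{app:A} and \ref{app:B}.

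\section{Main results}\label{sec:main}

\subsection{Preliminaries and assumptions}
The following two conditions, with constants $0<K\le L$, are in force throughout.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
$|b_i(x)-b_i(y)|\le L|x-y|$ for all $i,x,y$.
\end{assumption}

\begin{assumption}[Dissipativity]\label{ass:diss}
$\langle x-y,b_i(x)-b_i(y)\rangle\le-K|x-y|^2$ for all $i,x,y$.
\end{assumption}

Both pass to averages of the $b_i$. It is standard that $a$ then has a unique zero $x^*$, and that \eqref{eq:sde} has a unique invariant law $\pi$, with finite moments of all orders. We measure the subsampling noise by
\[
\sigma^2:=\int\frac1m\sum_{i=1}^m|b_i(x)-a(x)|^2\,\pi(\mathrm{d}x).
\]
The next condition is used only for a lower bound.

\begin{assumption}[Bounded kurtosis]\label{ass:kurt}
There is $\Lambda\ge1$ such that
\[
\frac1m\sum_{i=1}^m|b_i(x^*)|^4\le\Lambda\Big(\frac1m\sum_{i=1}^m|b_i(x^*)|^2\Big)^2 .
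\]
\end{assumption}

We write $\W_p$ for the $p$-Wasserstein distance and recall that $\W_1(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz $f$. Unless stated otherwise, \emph{the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$ and $L$}.

\subsection{Numerical schemes}
Let $Z_1,Z_2,\dots$ be standard Gaussian vectors and let $S_0,S_1,\dots$ be uniformly random subsets of $\{1,\dots,m\}$ of size $s$. All of these and the initial state $Y_0$ are independent. The SGLD chain is
\begin{equation}\label{eq:sgld}
Y_{k+1}=Y_k+\frac hs\sum_{i\in S_k}b_i(Y_k)+\sqrt{h/m}\,Z_{k+1},\qquad 0<h\le h_0:=\frac{K}{2L^2}.
\end{equation}
This range of stepsizes contains the one used for the cost bounds in \cite{MNSWZ}. Set
\[
v_s:=\frac{m-s}{s(m-1)}\quad(s<m),\qquad v_m:=0 .
\]

\begin{lemma}[Moments of a mini-batch]\label{lem:batch}
Let $z_1,\dots,z_m\in\R^d$ sum to zero. Put $\tau^2=m^{-1}\sum_i|z_i|^2$ and $\eta=s^{-1}\sum_{i\in S_0}z_i$. Then $\E|\eta|^2=v_s\tau^2$. If $m^{-1}\sum_i|z_i|^4\le\Lambda\tau^4$, then $\E|\eta|^4\le4(\Lambda+3)(\E|\eta|^2)^2$.
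\end{lemma}

The proof is in Appendix \ref{app:B}.

\subsection{Results on computational cost}
Fix a bound $R\ge\sqrt{d/(2Km)}$ on the initial error. Call $(N,h,k)$ \emph{$\eps$-accurate} if
\begin{equation}\label{eq:accurate}
\E\Big|\frac1N\sum_{j=1}^Nf(Y_k^j)-\pi(f)\Big|^2\le\eps^2
\end{equation}
for every $1$-Lipschitz $f$ and every law $\mu$ with $\W_2(\mu,\pi)\le R$. Here $Y^1,\dots,Y^N$ are independent copies of \eqref{eq:sgld} with initial law $\mu$. Define
\[
\Cost(\mathrm{SGLD}):=\min\{Nks:\ (N,h,k)\text{ is $\eps$-accurate}\},
\]
and let $\Cost(\mathrm{EM})$ be its value for $s=m$. As in \cite{MNSWZ}, this counts evaluations of the $b_i$. The minimum is taken for the given $b_1,\dots,b_m$, so the lower bounds apply even when the parameters are tuned with full knowledge of the problem. We always assume $0<\eps\le c_0R$, where $c_0\le1/4$ is a small constant depending only on $K$ and $L$.

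\begin{theorem}[Minimal cost of the EM estimator]\label{thm:em}
Under Assumptions \ref{ass:lip} and \ref{ass:diss},
\[
\Cost(\mathrm{EM})\asymp\max(\eps^{-2}m^{-1},1)\,\log(R/\eps)\,\max\big(1,\eps^{-1}\sqrt{d/m}\big)\,m .
\]
\end{theorem}

For SGLD we introduce, for $\gamma\ge1$, the quantities
\begin{align*}
H_\gamma&:=\max\Big(1,\ \eps^{-1}\sqrt{d/m},\ \sigma^2v_s\min\big(\eps^{-2},\eps^{-1}\sqrt{m/\gamma}\big)\Big),\\
\mathsf C_\gamma&:=\max(\eps^{-2}m^{-1},1)\,\log(R/\eps)\,H_\gamma\,s .
\end{align*}

\begin{theorem}[Minimal cost of the SGLD estimator]\label{thm:sgld}
Let Assumptions \ref{ass:lip} and \ref{ass:diss} hold, and let $1\le s\le m$.
\begin{enumerate}
\item[(i)] $\Cost(\mathrm{SGLD})\lesssim\mathsf C_1$. This is achieved with $N\asymp\max(\eps^{-2}m^{-1},1)$, $h\asymp1/H_1$ and $kh\asymp\log(R/\eps)$.
\item[(ii)] Every problem that also satisfies Assumption \ref{ass:kurt} has
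\[
\Cost(\mathrm{SGLD})\ge c\,\mathsf C_d\ge c\,d^{-1/2}\,\mathsf C_1,\qquad c=c(K,L,\Lambda)>0 .
\]
\item[(iii)] For all $d\ge1$, $m\ge2$ and $\sigma\ge0$, the Gaussian model of Section \ref{sec:gauss} has $\Cost(\mathrm{SGLD})\asymp\mathsf C_1$.
\end{enumerate}
\end{theorem}

The constants in \cite{MNSWZ} depend on $d$, on the initial condition and on $\max_i|b_i(0)|$, so there $d$, $R$ and $\sigma$ are bounded. In that setting $\mathsf C_1$ never exceeds the order \eqref{eq:old}. If the noise is also nondegenerate, the formula simplifies.

\begin{corollary}\label{cor:fixed}
Let Assumptions \ref{ass:lip}--\ref{ass:kurt} hold. Fix $d$, $\Lambda$ and $R\ge\sqrt{d/(2K)}$, and suppose $0<\sigma_-\le\sigma\le\sigma_+$. Then, for small $\eps$ and with constants independent of $\eps$, $m$ and $s$,
\[
\Cost(\mathrm{SGLD})\asymp
\begin{cases}
\eps^{-3}m^{-1/2}\log(\eps^{-1}),&\text{if }m<\eps^{-2},\\[1ex]
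(s+\eps^{-2})\log(\eps^{-1}),&\text{if }m\ge\eps^{-2}.
\end{cases}
\]
Equivalently, the cost is of order \eqref{eq:new}.
\end{corollary}

In practice one often lowers the stepsize during a run and averages along the path. To cover this, define a \emph{general SGLD estimator} as follows. Run finitely many independent chains \eqref{eq:sgld}, each for its own deterministic number of steps, with its own deterministic stepsizes $h^{(j)}\in(0,h_0]$ and batch sizes $s_j$. Return a convex combination, with deterministic weights, of the values of $f$ at all iterates of all chains. The cost is the sum of all the batch sizes. Let $\Cost^*$ be the least cost of such an estimator that has mean square error at most $\eps^2$ for all $f$ and $\mu$ as in \eqref{eq:accurate}.

\begin{theorem}[Arbitrary schedules and averages]\label{thm:schedules}
Let Assumptions \ref{ass:lip} and \ref{ass:diss} hold. Fix $d$, $R\ge\sqrt{d/(2K)}$ and $\sigma_+>0$, and allow constants to depend on them. Every problem with $\sigma\le\sigma_+$ has
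\[
\Cost^*\lesssim\eps^{-2}+\eps^{-3}m^{-1/2}.
\]
For every $m\ge2$, the reverse inequality holds for the Gaussian model with $\sigma=\sigma_+$.
\end{theorem}

These four statements are proved in Section \ref{sec:costproofs}.

\begin{remark}[The transition between EM and SGLD]
In the setting of Corollary \ref{cor:fixed}, EM is never cheaper than SGLD by more than a constant factor. All batch sizes $s\le\min(m,\eps^{-2})$ have the same order of cost, and their gain over EM is of order $\max(1,m\eps^2)$. Subsampling therefore pays only when $\eps$ exceeds the width $m^{-1/2}$ of the target. Nothing changes at $m\asymp\eps^{-1}$.
\end{remark}

\begin{remark}[The role of the dimension]
For $m\le\eps^{-2}$ we have
\[
\mathsf C_\gamma\asymp\eps^{-3}m^{-1/2}\log(R/\eps)\Big(\frac sm\sqrt d+\Big(1-\frac sm\Big)\frac{\sigma^2}{\sqrt\gamma}\Big).
\]
In this range the comparison is governed by $\sigma$ and $d$. If $\sigma^2\ll\sqrt d$, then batches with $s\ll m$ beat EM on every problem. If $\sigma^2\gg\sqrt d$, they lose to EM on the Gaussian model. If $\sigma^2\gtrsim d$, then on every problem with bounded kurtosis no batch size beats EM by more than a constant factor.
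\end{remark}

\begin{remark}[Scope]
We do not optimise the dependence on $K$ and $L$. The lower bounds concern accuracy for all Lipschitz observables, and a particular smooth observable can be cheaper. They do not apply to control variates or to signed combinations of chains.
\end{remark}

\section{A Gaussian benchmark}\label{sec:gauss}

\subsection{The model}
Linear models are the usual test case for SGLD \cite{VZT,truecost,MNSWZ}. For $m\ge2$, let $\xi_1,\dots,\xi_m$ consist of $\lfloor m/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $m$ is odd. With $e_1$ the first basis vector, put
\begin{equation}\label{eq:gauss}
b_i(x)=-Kx+\sigma\Big(\frac{m}{2\lfloor m/2\rfloor}\Big)^{1/2}\xi_ie_1 .
\end{equation}
Then $\pi=\mathcal N(0,I_d/(2Km))$, the noise level is $\sigma$, and Assumption \ref{ass:kurt} holds with $\Lambda=3/2$. The first coordinate $y_k$ of the chain is itself an SGLD chain, namely the one for $d=1$.

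\begin{lemma}\label{lem:gauss}
Run SGLD for \eqref{eq:gauss} from $Y_0\sim\pi$, with stepsizes $h^{(j)}\le h_0$ and batch sizes $s_j$. Put $q_j=1-Kh^{(j)}$ and
\[
\mathcal E_k=\sum_{j<k}(h^{(j)})^2\Big(\sigma^2v_{s_j}+\frac K{2m}\Big)\prod_{j<l<k}q_l^2 .
\]
Then $\E|y_k|-\pi(|x_1|)\gtrsim m^{-1/2}\min(m\mathcal E_k,1)$.
\end{lemma}

\begin{proof}
We have $y_{j+1}=q_jy_j+h^{(j)}\eta_j+\sqrt{h^{(j)}/m}\,z_{j+1}$, where $z_{j+1}$ is standard normal. By Lemma \ref{lem:batch}, $\eta_j$ is centred, $\E\eta_j^2=\sigma^2v_{s_j}$ and $\E\eta_j^4\le18(\E\eta_j^2)^2$. Moreover,
\[
\frac{q_j^2}{2Km}+\frac{h^{(j)}}m=\frac1{2Km}+\frac{K(h^{(j)})^2}{2m}.
\]
By induction, $y_k$ has the law of $G+A_k$ with $G$ and $A_k$ independent. Here $G\sim\mathcal N(0,1/(2Km))$, while $A_k$ is a linear combination of the $\eta_j$ and of independent centred Gaussians, and $\E A_k^2=\mathcal E_k$. Expanding the fourth power gives $\E A_k^4\le18\mathcal E_k^2$. Hence $\P(A_k^2\ge\mathcal E_k/2)\ge1/72$ by the Paley--Zygmund inequality.

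The function $\psi(t)=\E|\sqrt m\,G+t|-\E|\sqrt m\,G|$ is even and vanishes at $0$, and $\psi''$ is twice the density of $\mathcal N(0,1/(2K))$. So $\psi(t)\gtrsim\min(t^2,1)$. The quantity to be estimated is $m^{-1/2}\E\psi(\sqrt mA_k)$, and the claim follows.
\end{proof}

\subsection{Comparison of the costs}
Table \ref{tab} sets the bounds of \cite{MNSWZ} against Corollary \ref{cor:fixed}. The model \eqref{eq:gauss} shows where the difference comes from. If SGLD and EM are driven by the same Gaussian increments, their mean square distance tends to $h\sigma^2v_s/(K(2-Kh))$. Making this at most $\eps^2$ forces the stepsize that appears in \eqref{eq:old}. Both the proof in \cite{MNSWZ} and the stepsize test in its experiments (Algorithm 1 there) control a pathwise distance of this kind. The estimator depends only on the law of the chain, which is much closer to $\pi$ once the subsampling noise is smaller than the Gaussian noise.

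\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Dataset&Method&Bound in \cite{MNSWZ}&Minimal cost\\
\midrule
$m<\eps^{-2}$&EM&$\eps^{-3}$&$\eps^{-3}m^{-1/2}$\\
&SGLD, $\frac{m-s}{ms}<\eps$&$\eps^{-3}s/m$&$\eps^{-3}m^{-1/2}$\\
&SGLD, $\frac{m-s}{ms}\ge\eps$&$\eps^{-4}(m-s)/m^2$&$\eps^{-3}m^{-1/2}$\\
\midrule
$m\ge\eps^{-2}$&EM&$\eps^{-1}m$&$m$\\
&SGLD, $\frac{m-s}{ms}<\eps$&$\eps^{-1}s$&$s+\eps^{-2}$\\
&SGLD, $\frac{m-s}{ms}\ge\eps$&$\eps^{-2}(m-s)/m$&$\eps^{-2}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Orders of cost in the setting of Corollary \ref{cor:fixed}. The common factor $\log(\eps^{-1})$ is omitted.}\label{tab}
\end{table}

\section{Theoretical analysis and proofs}\label{sec:proofs}

We work in the coordinate $\sqrt m(x-x^*)$. Thus $b_i$ is replaced by $\sqrt m\,b_i(x^*+\cdot/\sqrt m)$, and likewise $f$, and we keep the old names. This preserves $K$, $L$ and the class of $1$-Lipschitz functions. It gives $a(0)=0$ and a unit diffusion coefficient, and it turns $\eps$ and $R$ into
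\[
\delta:=\eps\sqrt m,\qquad D:=R\sqrt m\ge\sqrt{d/(2K)} .
\]
Let $\hat b=s^{-1}\sum_{i\in S_0}b_i$ and $\zeta=\hat b-a$, and let $Z$ be an independent standard Gaussian vector. The SGLD and EM kernels are
\[
Qg(x)=\E g\big(x+h\hat b(x)+\sqrt hZ\big),\qquad Q_0g(x)=\E g\big(x+ha(x)+\sqrt hZ\big).
\]
The function $\varrho(x)=(\E|\zeta(x)|^2)^{1/2}$ is $L$-Lipschitz, because $\E|\zeta(x)-\zeta(y)|^2\le\E|\hat b(x)-\hat b(y)|^2$. Together with Lemma \ref{lem:batch}, this gives
\begin{equation}\label{eq:Sigma}
\Sigma^2:=\pi(\varrho^2)=mv_s\sigma^2,\qquad \nu(\varrho^2)^{1/2}\le\Sigma+L\W_2(\nu,\pi)\quad\text{for every law }\nu .
\end{equation}

We have $Kh\le Lh\le1/2$ and $1-2Kh+L^2h^2\le e^{-Kh}$. So every average $b$ of the $b_i$ satisfies
\begin{equation}\label{eq:contract}
e^{-2Lh}|x-y|\le(1-Lh)|x-y|\le|x+hb(x)-y-hb(y)|\le e^{-Kh/2}|x-y| .
\end{equation}
Consequently $Q$ and $Q_0$ contract Lipschitz constants, $\W_1$ and $\W_2$ by the factor $e^{-Kh/2}$. They have unique invariant laws $\pi_h$ and $\pie$ with finite second moments. By the triangle inequality,
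\begin{equation}\label{eq:finite}
\W_p(\mu Q^k,\pi)\le e^{-Kkh/2}\,\W_p(\mu,\pi)+2\W_p(\pi_h,\pi),\qquad p=1,2 .
\end{equation}

\subsection{Properties of the stationary solution}\label{sec:exact}
The generator $\langle a,\nabla\rangle+\frac12\Delta$, applied to $|x|^2$ and to $|x|^4$, has mean zero under $\pi$. Since $K|x|^2\le-\langle x,a(x)\rangle\le L|x|^2$, this yields
\begin{equation}\label{eq:moments}
\frac d{2L}\le\pi(|x|^2)\le\frac d{2K},\qquad\pi(|x|^4)\le\frac{d(d+2)}{4K^2}.
\end{equation}
The local errors of the EM scheme largely cancel along a stationary path.

\begin{lemma}\label{lem:quad}
Suppose in addition that $a$ is smooth, with bounded derivatives of every positive order. Let $X$ be the stationary solution and put
\[
\mathcal R_n=\sum_{j<n}\int_{jh}^{(j+1)h}\big(a(X_t)-a(X_{jh})\big)\dd t .
\]
Then $\|\mathcal R_n\|_{L^2}\lesssim h\sqrt d$ whenever $nh\le2/L$. The constant depends only on $K$ and $L$.
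\end{lemma}

The proof is in Appendix \ref{app:A}.

\subsection{Analysis of the EM scheme}
For gradient drifts the following estimate is due to Pedrotti and Whalley \cite{PeW}. We need it for general drifts, so we include a proof.

\begin{lemma}\label{lem:em}
$\W_2(\pie,\pi)\lesssim h\sqrt d$.
\end{lemma}

\begin{proof}
Mollify $a$ and subtract the value of the result at $0$. This preserves $K$, $L$ and $a(0)=0$, and it changes $a$ by an arbitrarily small amount in the supremum norm. By synchronous coupling, $\pi$ and $\pie$ move by at most $4/K$ times that amount in $\W_2$. So we may assume that Lemma \ref{lem:quad} applies.

Let $\theta$ be the EM chain driven by the same Brownian motion as the stationary solution $X$, with $\theta_0=X_0$. Then
\[
X_{nh}-\theta_n=\mathcal R_n+h\sum_{j<n}\big(a(X_{jh})-a(\theta_j)\big).
\]
For $n=\lceil1/(Lh)\rceil$, the discrete Gronwall inequality gives $\|X_{nh}-\theta_n\|_{L^2}\lesssim h\sqrt d$. The claim follows from
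\[
\W_2(\pi,\pie)\le\|X_{nh}-\theta_n\|_{L^2}+e^{-K/(2L)}\,\W_2(\pi,\pie).\qedhere
\]
\end{proof}

\subsection{Analysis of SGLD}\label{sec:sgld}
We estimate the bias through a Poisson equation, in the tradition of \cite{MST,VZT}. We use the equation of the chain itself, and obtain the regularity of its solution from the noise instead of from derivatives of the drift. The following smoothing estimate is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:smooth}
If $g:\R^d\to\R^d$ is bounded and measurable, then $\Lip(Q^kg)\le(kh)^{-1/2}\sup|g|$ for all $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem:poisson}
For every $1$-Lipschitz $f$ there are a Lipschitz function $u$ and a bounded vector field $V$ such that $u-Qu=h(f-\pi_h(f))$ and
\begin{equation}\label{eq:taylor}
|u(x+z)-u(x)-\langle V(x),z\rangle|\lesssim|z|^2+h^2\qquad\text{for all }x,z\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
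By contraction, the series $u=h\sum_{k\ge0}(Q^kf-\pi_h(f))$ converges, solves the equation and has $\Lip(u)\le4/K$. Since $Q(x,\cdot)$ has a density, $V:=Q\nabla u$ is defined everywhere, and $|V|\le4/K$.

The function $\E u(\cdot+\sqrt hZ)$ is smooth. Also, $f$ and the finitely many realisations of $\hat b$ are differentiable almost everywhere. Differentiating the equation therefore gives, for almost every $x$,
\[
\nabla u=V+hF,\qquad F(x)=\nabla f(x)+\E\big[\nabla\hat b(x)^{T}\,\nabla u(x+h\hat b(x)+\sqrt hZ)\big],
\]
and $|F|\le1+4L/K$. Applying $Q$ gives $V=QV+hQF$ everywhere. Iterating, we find
\[
V=Q^n\nabla u+h\sum_{j=1}^{n-1}Q^jF .
\]
Take $n=\lceil1/h\rceil$. By Lemma \ref{lem:smooth},
\[
\Lip(V)\lesssim1+\sum_{j=1}^{n-1}\sqrt{h/j}\le3 .
\]
For fixed $z$ and almost every $x$ we have $u(x+z)-u(x)=\int_0^1\langle(V+hF)(x+tz),z\rangle\dd t$. So the left side of \eqref{eq:taylor} is $\lesssim|z|^2+h|z|$. By continuity this holds for every $x$.
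\end{proof}

Put $\omega(t)=\min(t,\sqrt t)$. This function is increasing, concave and zero at $0$. Hence it is subadditive, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$.

\begin{theorem}[Upper bound on the bias]\label{thm:upper}
For all $h\le h_0$,
\[
\W_1(\pi_h,\pi)\lesssim h\sqrt d+\omega(h\Sigma^2),\qquad\W_2(\pi_h,\pi)\lesssim h\sqrt d+\sqrt{h}\,\Sigma .
\]
\end{theorem}

\begin{proof}
Let $\widetilde\Sigma^2=\pie(\varrho^2)$. By \eqref{eq:Sigma} and Lemma \ref{lem:em}, $\widetilde\Sigma^2\lesssim\Sigma^2+h^2d$.

We start with the usual synchronous coupling \cite{DK}. Take a $\W_2$-optimal pair $Y\sim\pi_h$, $\theta\sim\pie$, and advance both by one step with the same Gaussian increment. Since $\zeta$ is centred and $\varrho$ is $L$-Lipschitz, the new mean square distance is at most
\[
(1-2Kh+L^2h^2)\E|Y-\theta|^2+h^2\E\varrho(Y)^2\le(1-2Kh+3L^2h^2)\E|Y-\theta|^2+2h^2\widetilde\Sigma^2 .
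\]
As $3L^2h\le3K/2$, we obtain
\begin{equation}\label{eq:sync}
\W_2(\pi_h,\pie)^2\le4h\widetilde\Sigma^2/K .
\end{equation}
With Lemma \ref{lem:em}, this proves the second claim.

Next let $f$, $u$ and $V$ be as in Lemma \ref{lem:poisson}. Invariance of $\pie$ under $Q_0$ gives
\[
h\big(\pie(f)-\pi_h(f)\big)=\pie(u-Qu)=\pie(Q_0u-Qu).
\]
For fixed $x$, the vector $\vartheta=x+ha(x)+\sqrt hZ$ is independent of the centred vector $\zeta(x)$. By \eqref{eq:taylor},
\begin{align*}
|Qu(x)-Q_0u(x)|&=\big|\E\big[u(\vartheta+h\zeta(x))-u(\vartheta)-\langle V(\vartheta),h\zeta(x)\rangle\big]\big|\\
&\lesssim h^2\big(\varrho(x)^2+1\big).
\end{align*}
Thus $\W_1(\pi_h,\pie)\lesssim h+h\widetilde\Sigma^2$. Taking the smaller of this bound and \eqref{eq:sync}, we get
\[
\W_1(\pi_h,\pie)\lesssim h+\omega(h\widetilde\Sigma^2)\lesssim h+\omega(h\Sigma^2)+\sqrt{h^3d}.
\]
Lemma \ref{lem:em} now gives the first claim.
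\end{proof}

We turn to the converse. The idea is to test the stationarity of $\pi_h$ against a convex function of linear growth. By convexity, the discretisation error and the subsampling error enter with the same sign and cannot cancel. By linear growth, the resulting observable is Lipschitz.

\begin{theorem}[Lower bound on the bias]\label{thm:lower}
Let $h\le h_0$ and $\B=\W_1(\pi_h,\pi)$. Then $\B\gtrsim h\sqrt d$. If Assumption \ref{ass:kurt} holds, then also
\begin{equation}\label{eq:noiselower}
h\Sigma^2\le C\,\B\,(\B+\sqrt d),\qquad C=C(K,L,\Lambda).
\end{equation}
\end{theorem}

\begin{proof}
Let $r=M(\sqrt d+\B)$, where $M\ge\max(1,\sqrt{h_0})$ will be fixed in Step 3 in terms of $K$ and $L$. Note that $d\le r^2$ and $hd\le r^2$. Define
\[
\varphi(x)=\sqrt{r^2+|x|^2},\qquad\varphi_t=\E\varphi(\cdot+\sqrt tZ),\qquad g=\langle a,\nabla\varphi_h\rangle+\frac{\varphi_h-\varphi}h .
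\]

\emph{Step 1: $g$ is Lipschitz and $\pi(g)$ is small.} Direct computation gives
\begin{gather*}
|\nabla\varphi|\le1,\qquad r^2\varphi^{-3}I_d\preceq\nabla^2\varphi\preceq\varphi^{-1}I_d,\qquad\Delta\varphi=(d-1)\varphi^{-1}+r^2\varphi^{-3},\\
\Delta(\varphi^{-n})=-nd\,\varphi^{-n-2}+n(n+2)|x|^2\varphi^{-n-4}.
\end{gather*}
Hence $\Lip(\Delta\varphi)\le(d+2)/r^2\le3$ and $|\Delta^2\varphi|\le18d^2/r^3$. Moreover,
\[
|x|\,\|\nabla^2\varphi_h(x)\|_{\mathrm{op}}\le\E\,\frac{|x+\sqrt hZ|+\sqrt h|Z|}{\varphi(x+\sqrt hZ)}\le2 .
\]
Since $|a(x)|\le L|x|$ and $\varphi_h-\varphi=\frac12\int_0^h\Delta\varphi_t\dd t$, we get $\Lip(g)\le3L+2$. Invariance of $\pi$ gives $\pi(\langle a,\nabla\varphi_h\rangle)=-\frac12\pi(\Delta\varphi_h)$. Therefore
\[
|\pi(g)|=\frac1{2h}\Big|\int_0^h\pi(\Delta\varphi_t-\Delta\varphi_h)\dd t\Big|\le\frac h8\sup|\Delta^2\varphi|\le\frac{3hd^2}{r^3}.
\]

\emph{Step 2: stationarity of $\pi_h$.} Put
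\[
\Gamma(x,z)=\varphi_h(x+z)-\varphi_h(x)-\langle\nabla\varphi_h(x),z\rangle .
\]
This is nonnegative and convex in $z$. Let $Y\sim\pi_h$ be independent of $\hat b$. The identity $\pi_h(Q\varphi)=\pi_h(\varphi)$ reads $\E\varphi_h(Y+h\hat b(Y))=\E\varphi(Y)$. Equivalently, $\E\Gamma(Y,h\hat b(Y))=-h\pi_h(g)$. By Step 1,
\begin{equation}\label{eq:key}
h^{-1}\,\E\Gamma\big(Y,h\hat b(Y)\big)\le(3L+2)\B+\frac{3hd}{M^2r}.
\end{equation}
For $|x|\le2r$, Jensen's inequality gives
\[
\nabla^2\varphi_h(x)\succeq r^2(r^2+|x|^2+hd)^{-3/2}I_d\succeq(15r)^{-1}I_d .
\]
Using Taylor's formula when $|z|\le r$ and convexity when $|z|>r$, we deduce
\begin{equation}\label{eq:bregman}
\Gamma(x,z)\ge\tfrac1{30}\min\big(|z|^2/r,\,|z|\big)\qquad\text{for }|x|\le r .
\end{equation}

\emph{Step 3: the discretisation error.} Set $c_1=1/(4\sqrt L)$ and $p=K^2/(36L^2)$. By \eqref{eq:moments} and the Paley--Zygmund inequality, $\pi(|x|\ge2c_1\sqrt d)\ge3p$. Also $\E|Y|\le\sqrt{d/(2K)}+\B$. By Markov's inequality we can fix $M=M(K,L)$ so large that
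\[
\P(|Y|>r)\le p\qquad\text{and}\qquad3/M^2\le pK^2c_1^2/60 .
\]
If $\B>pc_1\sqrt d$, then $\B\gtrsim h\sqrt d$ because $h\le h_0$. Otherwise, a $\W_1$-optimal coupling and Markov's inequality give $\P(|Y|\ge c_1\sqrt d)\ge2p$. So the event $\{c_1\sqrt d\le|Y|\le r\}$ has probability at least $p$. On this event, $hKc_1\sqrt d\le|ha(Y)|\le r$. By Jensen's inequality and \eqref{eq:bregman},
\[
h^{-1}\,\E\Gamma\big(Y,h\hat b(Y)\big)\ge h^{-1}\,\E\Gamma\big(Y,ha(Y)\big)\ge\frac{pK^2c_1^2}{30}\,\frac{hd}r .
\]
Now \eqref{eq:key} gives $\B\gtrsim hd/r$. In this case $r\lesssim\sqrt d$, so again $\B\gtrsim h\sqrt d$.

\emph{Step 4: the subsampling error.} In this step constants may depend on $\Lambda$. Let $\Sigma_0^2=\varrho(0)^2=\E|\hat b(0)|^2$. Since $\varrho$ is $L$-Lipschitz, \eqref{eq:moments} gives $h\Sigma^2\lesssim h\Sigma_0^2+hd$. By Step 3, $hd\lesssim\B\sqrt d$. It remains to bound $h\Sigma_0^2$.

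If $\Sigma_0\le4Lr$, then $h\Sigma_0^2\lesssim hd+\B^2$, which suffices. Suppose $\Sigma_0>4Lr$. By Lemma \ref{lem:batch}, the Paley--Zygmund inequality and independence, the event $\{|\hat b(0)|\ge\Sigma_0/2,\ |Y|\le r\}$ has probability $\gtrsim1$. On this event $|\hat b(Y)|\ge\Sigma_0/2-Lr\ge\Sigma_0/4$. The right side of \eqref{eq:key} is $\lesssim\B$ by Step 3, so \eqref{eq:bregman} yields
\[
\min\big(h\Sigma_0^2/r,\ \Sigma_0\big)\lesssim\B .
\]
Hence $h\Sigma_0^2\lesssim\B r$ or $h\Sigma_0^2\lesssim\B^2$. Either alternative gives \eqref{eq:noiselower}.
\end{proof}

The last ingredient is a pair of variance estimates.

\begin{lemma}\label{lem:var}
If $Y_0\sim\mu$ with $\W_2(\mu,\pi)\le D$, and $f$ is $1$-Lipschitz, then
\[
\V(f(Y_k))\lesssim1+h\Sigma^2+h^2d+D^2e^{-Kkh/2}.
\]
If $kh\ge1/L$, then some coordinate of $Y_k$ has variance at least $1/(4L)$.
\end{lemma}

\begin{proof}
Let $g$ be Lipschitz. Conditioning on the batch and using the Gaussian Poincar\'e inequality, we get $\V(g(Y_{j+1})\mid Y_j)\le\Lip(g)^2(h+h^2\varrho(Y_j)^2)$. We sum the variances of the increments of the martingale $j\mapsto Q^{k-j}f(Y_j)$ and find
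\[
\V(f(Y_k))\le e^{-Kkh}\,\E|Y_0|^2+\sum_{j<k}e^{-K(k-1-j)h}\big(h+h^2\,\E\varrho(Y_j)^2\big).
\]
Here $\E|Y_0|^2\le4D^2$ by \eqref{eq:moments}. By \eqref{eq:Sigma}, \eqref{eq:finite} and Theorem \ref{thm:upper},
\[
\E\varrho(Y_j)^2\lesssim\Sigma^2+h^2d+D^2e^{-Kjh}.
\]
The upper bound follows, since $(1+kh^2)e^{-Kkh}\lesssim e^{-Kkh/2}$.

For the lower bound, let $\mathcal V_j=\frac12\E|Y_j-Y_j'|^2$, where $Y_j'$ is an independent copy of $Y_j$. This is the sum of the variances of the coordinates. The law of total variance and \eqref{eq:contract} give $\mathcal V_{j+1}\ge(1-2Lh)\mathcal V_j+hd$. Hence $\mathcal V_k\ge d(1-e^{-2Lkh})/(2L)\ge d/(4L)$.
\end{proof}

\subsection{Proofs of the cost theorems}\label{sec:costproofs}
In the rescaled variables,
\begin{gather*}
H_\gamma=\max\Big(1,\ \frac{\sqrt d}\delta,\ \frac{\Sigma^2}{\max(\delta^2,\delta\sqrt\gamma)}\Big),\\
\mathsf C_\gamma=\max(\delta^{-2},1)\log(D/\delta)\,H_\gamma\,s .
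\end{gather*}

\begin{proof}[Proof of Theorems \ref{thm:em} and \ref{thm:sgld}]
\emph{Upper bounds.} Take $h=c/H_1$ with $c\le\min(1,h_0)$, and $k=\lceil4(Kh)^{-1}\log(4D/\delta)\rceil$. Then
\[
h\sqrt d\le c\delta,\qquad h\Sigma^2\le c\max(\delta,\delta^2),\qquad\omega(h\Sigma^2)\le\sqrt c\,\delta,\qquad De^{-Kkh/4}\le\delta/4 .
\]
If $c=c(K,L)$ is small enough, \eqref{eq:finite} and Theorem \ref{thm:upper} bound the bias by $\delta/2$. Lemma \ref{lem:var} gives $\V(f(Y_k))\lesssim1+\delta^2$. So $N\asymp\max(\delta^{-2},1)$ paths bring the mean square error below $\delta^2$, and $Nks\lesssim\mathsf C_1$. This proves Theorem \ref{thm:sgld}(i). The case $s=m$, in which $\Sigma=0$, is the upper bound in Theorem \ref{thm:em}.

\medskip
\emph{Lower bounds.} Let $(N,h,k)$ be accurate and put $T=kh$. Then $\W_1(\mu Q^k,\pi)\le\delta$ whenever $\W_2(\mu,\pi)\le D$. We bound $T$, $N$ and $1/h$ in turn.

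Choose $z\in\R^d$ with $|z|=5De^{2LT}$, and put $\alpha=D^2/|z|^2$. Run two chains with the same batches and Gaussian increments from $Y_0\sim\pi$ and $\widetilde Y_0=Y_0+z$. By \eqref{eq:contract}, $|\widetilde Y_k-Y_k|\ge5D$. Also $\E|Y_k|\le\pi(|x|)+\delta\le2D$, so
\[
\E|\widetilde Y_k|-\E|Y_k|\ge5D-2\E|Y_k|\ge D .
\]
The mixture $\mu=(1-\alpha)\pi+\alpha\operatorname{Law}(\widetilde Y_0)$ satisfies $\W_2(\mu,\pi)\le D$. Testing $\mu Q^k$ and $\pi Q^k$ against $f(x)=|x|$ gives $\alpha D\le2\delta$, that is,
\[
T\ge\frac1{4L}\log\frac D{50\delta}.
\]
Since $\delta/D\le c_0$, a small enough $c_0$ ensures that $T\gtrsim\log(D/\delta)$ and $T\ge2/K$.

The second part of Lemma \ref{lem:var} now applies, and it gives $N\gtrsim\max(\delta^{-2},1)$.

Finally,
\[
\B\le\W_1(\pi_hQ^k,\pi Q^k)+\W_1(\pi Q^k,\pi)\le\B/2+\delta,
\]
so $\B\le2\delta$. Theorem \ref{thm:lower} and $h\le h_0$ give $1/h\gtrsim\max(1,\sqrt d/\delta)$. Since $Nks=NTs/h$, this completes the proof of Theorem \ref{thm:em}. Under Assumption \ref{ass:kurt}, inequality \eqref{eq:noiselower} improves the last bound to $1/h\ge cH_d$ with $c=c(K,L,\Lambda)$. This proves Theorem \ref{thm:sgld}(ii).

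For the model \eqref{eq:gauss}, the first marginals of $\pi_h$ and $\pi$ are the invariant laws of the one-dimensional problem with the same $\Sigma$. Their $\W_1$ distance is at most $2\delta$. Applying \eqref{eq:noiselower} with $d=1$ and $\Lambda=3/2$ gives $h\Sigma^2\lesssim\max(\delta^2,\delta)$. Hence $1/h\gtrsim H_1$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
By Theorem \ref{thm:sgld}(i) and (ii), the cost is of order $\mathsf C_1$. Note that $sv_s\asymp1-s/m$. If $m<\eps^{-2}$, then
\[
sH_1\asymp\eps^{-1}\sqrt m\,\Big(\frac sm+1-\frac sm\Big)=\eps^{-1}\sqrt m ,
\]
and the first factor of $\mathsf C_1$ is $\eps^{-2}m^{-1}$. If $m\ge\eps^{-2}$, the first factor is $1$, and $sH_1\asymp s+(1-s/m)\eps^{-2}\asymp s+\eps^{-2}$ because $\eps^{-2}s/m\le s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schedules}]
Constants may now depend on $d$, $R$ and $\sigma_+$.

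\emph{Upper bound.} Take $s=1$, so that $\Sigma^2\lesssim m$. By Theorem \ref{thm:upper},
\[
\W_1(\pi_h,\pi)\lesssim\omega(hm),\qquad\W_2(\pi_h,\pi)\lesssim\sqrt{hm}.
\]
Run the chain in stages $\ell=0,\dots,J$, where stage $\ell$ consists of $\lceil4/(Kh_\ell)\rceil$ steps of size $h_\ell=2^{-\ell}h_0$. Let $\mu_\ell$ be the law after stage $\ell$, and let $\mu_{-1}=\mu$. By \eqref{eq:finite},
\[
\W_p(\mu_\ell,\pi)\le\tfrac14\W_p(\mu_{\ell-1},\pi)+2\W_p(\pi_{h_\ell},\pi).
\]
Initially $\W_p(\mu,\pi)\le R\sqrt m\lesssim\omega(h_0m)\le\sqrt{h_0m}$. Halving $h$ reduces each of $\omega(hm)$ and $\sqrt{hm}$ by a factor of at most $2$. By induction,
\[
\W_1(\mu_J,\pi)\lesssim\omega(h_Jm),\qquad\W_2(\mu_J,\pi)\lesssim\sqrt{h_Jm}.
\]
Let $J$ be the least index with $h_Jm\le c\max(\delta,\delta^2)$, for a small constant $c$. Then $f$ at the last iterate has bias at most $\delta/2$ and variance at most $\mu_J(|x|^2)\lesssim1+\delta^2$. Since $\delta\lesssim\sqrt m$, one path costs $\lesssim1/h_J\lesssim m/\max(\delta,\delta^2)$. With $N\asymp\max(\delta^{-2},1)$ paths, the total cost is
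\[
\lesssim m\max(\delta^{-2},\delta^{-3})=\max(\eps^{-2},\eps^{-3}m^{-1/2}).
\]

\emph{Lower bound.} We return to the original coordinates and to the notation of Lemma \ref{lem:gauss}. Consider an accurate general estimator. In each chain, let $w_k\ge0$ be the weight of the $k$th iterate, and put
\[
\lambda_j=\sum_{k>j}w_k\prod_{j<l<k}q_l,\qquad j\ge-1 .
\]
Below, every sum also runs over the chains, and $\sum_j$ runs over the steps $j\ge0$. In particular, the cost is $\mathcal S=\sum_js_j$. Summing the relations $\lambda_{j-1}=w_j+q_j\lambda_j$ gives
\begin{equation}\label{eq:mass}
\sum\lambda_{-1}+\sum_j(1-q_j)\lambda_j=\sum_kw_k=1 .
\end{equation}

First take $f(x)=x_1$. If the initial law is $\pi$ shifted by $Re_1$, the bias is $R\sum\lambda_{-1}$. So $\sum\lambda_{-1}\le\eps/R\le1/4$, and \eqref{eq:mass} gives $\sum_jh^{(j)}\lambda_j\gtrsim1$. The noise of step $j$ enters the estimator with coefficient $\lambda_j$, so the variance is at least
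\[
\sum_j\lambda_j^2\big(h^{(j)}/m+(h^{(j)})^2\sigma^2v_{s_j}\big).
\]
Since $v_s+1/m\ge1/s$ and $h^{(j)}\le h_0$, it follows that
\begin{equation}\label{eq:varsched}
\sum_jh^{(j)}\lambda_j^2\le m\eps^2,\qquad\sum_j\frac{(h^{(j)}\lambda_j)^2}{s_j}\lesssim\eps^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $1\lesssim(\sum_jh^{(j)}\lambda_j)^2\lesssim\eps^2\mathcal S$. This proves the theorem unless $\eps\sqrt m$ is below a small constant, which we now assume.

Next take $f(x)=|x_1|$ and the initial law $\pi$. Lemma \ref{lem:gauss} gives
\[
\sum_kw_k\min(m\mathcal E_k,1)\lesssim\eps\sqrt m .
\]
Put $\tilde w_k=w_k\mathbf 1_{\{m\mathcal E_k\le1\}}$. Then $\sum_k\tilde w_k\ge3/4$ and $\sum_k\tilde w_k\mathcal E_k\lesssim\eps/\sqrt m$. Define $\tilde\lambda_j$ like $\lambda_j$, with $\tilde w_k$ and $q_l^2$ in place of $w_k$ and $q_l$. Then $0\le\tilde\lambda_j\le\lambda_j$. The analogue of \eqref{eq:mass}, together with $1-q_j^2\le2Kh^{(j)}$, gives $\sum_jh^{(j)}\tilde\lambda_j\ge1/(4K)$. Exchanging the order of summation in $\sum_k\tilde w_k\mathcal E_k$ gives
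\[
\sum_j\frac{(h^{(j)})^2\tilde\lambda_j}{s_j}\lesssim\frac\eps{\sqrt m}.
\]
By H\"older's inequality and \eqref{eq:varsched},
\[
1\lesssim\Big(\sum_jh^{(j)}\tilde\lambda_j\Big)^3\le\Big(\sum_jh^{(j)}\tilde\lambda_j^2\Big)\Big(\sum_j\frac{(h^{(j)})^2\tilde\lambda_j}{s_j}\Big)\Big(\sum_js_j\Big)\lesssim\eps^3\sqrt m\,\mathcal S .
\]
Thus $\mathcal S\gtrsim\eps^{-3}m^{-1/2}$, as required.
\end{proof}

\appendix

\section{Proof for Section \ref{sec:exact}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
We use the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. By elliptic regularity, $\pi$ has a smooth positive density $\rho$. We need two classical results.
\begin{itemize}
\item If a probability measure $\pi$ is invariant for $\frac12\Delta+\langle a,\nabla\rangle$ and $|a|\in L^2(\pi)$, then its density satisfies $\pi(|\nabla\log\rho|^2)\le4\pi(|a|^2)$ \cite{BR}.
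\item If $a$ is Lipschitz and $\rho\in H^1_{\mathrm{loc}}$, then the reversed stationary process $\bar X_t=X_{T-t}$ solves $\mathrm{d}\bar X_t=\bar a(\bar X_t)\dd t+\mathrm{d}\bar W_t$ for a Brownian motion $\bar W$, where $\bar a=\nabla\log\rho-a$ \cite{HP}.
\end{itemize}
The first result and \eqref{eq:moments} give $\|a-\bar a\|_{L^2(\pi)}\le4\|a\|_{L^2(\pi)}\lesssim\sqrt d$.

Take $T=2/L$ and $0\le t<t'\le T$. Apply It\^o's formula to $a(X)$ on $[t,t']$ and to $a(\bar X)$ on $[T-t',T-t]$, and subtract. The terms containing $\Delta a$ cancel, and we are left with
\begin{align*}
2\big(a(X_{t'})-a(X_t)\big)={}&\int_t^{t'}\nabla a(X_u)(a-\bar a)(X_u)\dd u\\
&+\int_t^{t'}\nabla a(X_u)\dd W_u-\int_{T-t'}^{T-t}\nabla a(\bar X_u)\dd\bar W_u .
\end{align*}
Fix $\tau\in[0,h]$ and sum this identity over the non-overlapping intervals $[jh,jh+\tau]$, $j<n$. The Jacobian $\nabla a$ has operator norm at most $L$ and Hilbert--Schmidt norm at most $L\sqrt d$. Apply the It\^o isometry to each of the two sums of stochastic integrals. This gives
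\[
2\,\Big\|\sum_{j<n}\big(a(X_{jh+\tau})-a(X_{jh})\big)\Big\|_{L^2}\le TL\|a-\bar a\|_{L^2(\pi)}+2L\sqrt{dT}\lesssim\sqrt d .
\]
Integrating over $\tau\in[0,h]$ finishes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:batch} and \ref{lem:smooth}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
We may assume $s<m$. Since $\sum_{i\ne j}\langle z_i,z_j\rangle=-m\tau^2$,
\[
\E|s\eta|^2=s\tau^2-\frac{s(s-1)}{m-1}\tau^2=s^2v_s\tau^2 .
\]
Let $n=\min(s,m-s)$, so that $\E|s\eta|^2\ge n\tau^2/2$. The sum over a batch is minus the sum over its complement. Hence $|s\eta|$ is distributed as the norm of a sum of $n$ vectors drawn without replacement.

By \cite[Theorem 4]{Hoe}, the expectation of a continuous convex function of a real sample sum does not decrease when sampling without replacement is changed to sampling with replacement. Apply this to the numbers $\langle z_i,x\rangle$ and the fourth power. Then average over a standard Gaussian vector $x$, using $\E\langle z,x\rangle^4=3|z|^4$. With independent uniform indices $I_1,\dots,I_n$, we obtain
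\[
\E|s\eta|^4\le\E\Big|\sum_{j=1}^nz_{I_j}\Big|^4\le(n\Lambda+3n^2)\tau^4\le4(\Lambda+3)\big(\E|s\eta|^2\big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
This is a coupling by change of measure, as in \cite{ATW,AC}. Condition on the batches. The chain started at $x$ then has the form $Y_{j+1}=\Psi_j(Y_j)+\sqrt hZ_{j+1}$, where the maps $\Psi_j$ are deterministic and $1$-Lipschitz. Put $Y_0'=y$ and, for $j<k$,
\[
Y_{j+1}'=\Psi_j(Y_j')+\sqrt hZ_{j+1}',\qquad Z_{j+1}'=Z_{j+1}+\frac{\Psi_j(Y_j)-\Psi_j(Y_j')}{(k-j)\sqrt h}.
\]
By induction, $|Y_j-Y_j'|\le(1-j/k)|x-y|$. Thus $Y_k'=Y_k$, and each shift $Z_{j+1}'-Z_{j+1}$ has norm at most $|x-y|/(k\sqrt h)$.

Each shift is determined by the earlier increments. By the chain rule, the relative entropy of $(Z_1',\dots,Z_k')$ with respect to $(Z_1,\dots,Z_k)$ is at most $|x-y|^2/(2kh)$. The recursion started at $y$ produces $Y_k$ when it is driven by $Z'$, and produces the chain started at $y$ when it is driven by $Z$. By Pinsker's inequality, the densities of the two endpoints differ by at most $|x-y|/\sqrt{kh}$ in $L^1$. Integrating $g$ against this difference and averaging over the batches proves the lemma.
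\end{proof}

\end{document}
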